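# From Sparsifier Size to Average Sensitivity and Back

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how stable a $(1\pm\varepsilon)$-sparsifier of a sum of non-negative functions can be when a random summand is deleted. Let $s(\delta)$ be the optimal size of $\delta$-sparsifiers for a family of functions. We show that the optimal total sensitivity, which is the average sensitivity times the input size, is governed by
$$\Phi(\varepsilon)=\sup_{\varepsilon\le\delta\le1/2}\frac{\delta}{\varepsilon}\,s(\delta).$$
On inputs of size at most $T$ it equals $\min\{T,\Phi(\varepsilon)\}$, up to polylogarithmic factors in $T$ in the value and in the accuracy. The upper bound is attained by one algorithm that does not know the family and returns a sparsifier of size at most $s(\varepsilon/2)$. The lower bound holds for arbitrary sketches, so a family has stable sketches only if it has small sparsifiers. For graph cuts on $n$ vertices, the answer is $\tilde\Theta(\min\{n/\varepsilon^2,\,n^{3/2}/\varepsilon\})$. We also improve the sensitivity bounds of Sakaue and Yoshida (2026) for submodular functions, $\ell_1$ regression, and $k$-means. The general algorithm is information-theoretic.

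## 1 Introduction

The *average sensitivity* of a randomized algorithm measures how far its output distribution moves when a random input item is deleted (Varma and Yoshida, 2023). It links offline approximation to online learning in the random-order model. Dong and Yoshida (2023) converted $(1+\varepsilon)$-approximation algorithms with average sensitivity $O(\varphi(\varepsilon)/t)$ on $t$ items into online learners. Sakaue and Yoshida (2026) then derived small-loss regret bounds from the concave conjugate of $\varphi$.

Every bound on $\varphi$ in the latter paper is proved for a sparsifier or coreset of the entire objective, with minimization treated as post-processing. Each proof examines a particular importance-sampling scheme, and each gives the sample size multiplied by $1/\varepsilon$. The authors suggest that other sparsifiers could be used once their stability has been checked.

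The smallest sparsifiers, however, often come from barrier or discrepancy arguments, which give no control over the effect of a deletion. Nor is it clear that a stable summary has to be sparse. This leads to our question: *is the best possible stability of a multiplicative summary determined by the sizes of the sparsifiers that exist?*

### 1.1 Our contribution

The answer is yes, for every family of non-negative functions closed under positive scaling. The relevant quantity is the profile $\Phi$ above.

**Small sparsifiers give stable sparsifiers (Theorem 4.5).** One algorithm has total sensitivity $O(\Phi_X(\varepsilon/\operatorname{polylog}T)\log^2T)$ on every input $X$, where $\Phi_X$ is the profile of the reweightings of $X$ itself. No factor depends on the dimension or on the number of decisions.

**Stable sketches give small sparsifiers (Theorem 5.1).** Any algorithm that outputs a $(1\pm\varepsilon)$-approximation of the sum, in any format, has total sensitivity $\Omega(\min\{T,\Phi(C\varepsilon\log T)\})$ on some input.

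Coarser accuracies must enter the formula. Copies of one function have $s(\delta)=1$, yet $\Phi(\varepsilon)=1/(2\varepsilon)$. The table lists consequences for the total sensitivity (Section 6).

| Summands | Sakaue and Yoshida (2026) | This paper |
|---|---|---|
| Submodular functions on $n$ elements | $\tilde O(n^3/\varepsilon^3)$ | $\tilde O(n^2/\varepsilon^2)$ |
| Cut functions of edges on $n$ vertices | not treated separately | $\tilde\Theta(\min\{n/\varepsilon^2,n^{3/2}/\varepsilon\})$ |
| $\lvert\langle a,\theta\rangle\rvert$ on $\mathbb R^d$ | $\tilde O(d/\varepsilon^3)$ | $\tilde O(d/\varepsilon^2)$ |
| The same, for fixed $d\ge2$ | $\tilde O(\varepsilon^{-3})$ | $\tilde\Theta(\varepsilon^{-\max\{1,\,2(d-1)/(d+2)\}})$ |
| Euclidean $k$-means | $\tilde O_k(\varepsilon^{-26})$ | $\tilde O(k^{3/2}/\varepsilon^2)$ |

The algorithm selects a few summands, called a *skeleton*, that control every linear functional on the input. It then approximates the sum within their span and adds Gaussian noise. The noise directly hides changes to the skeleton, and the control over functionals extends this to all summands. This bounds derivatives with respect to the input weights. A random splitting of the weights turns the derivative bounds into deletion bounds.

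### 1.2 Related work

**Stable coresets.** The closest results are those of Yoshida and Ito (2022), Dong and Yoshida (2023), and Sakaue and Yoshida (2026), who analyze specific sampling schemes with perturbed weights. We are not aware of an earlier bound that uses only the existence of sparsifiers, or of a converse. Stability under changes of weights was studied by Kumabe and Yoshida (2023).

**Differential privacy.** We use the exponential mechanism of McSherry and Talwar (2007). Blum et al. (2008) ran it over small summaries, at a cost of their description length divided by the accuracy. Hardt and Talwar (2010), Muthukrishnan and Nikolov (2012), and Nikolov et al. (2013) related private query release to convex geometry and discrepancy. These works concern additive error in a fixed norm. Our norm depends on the input, and worst-case stability is impossible: deleting the only summand that is positive at some point must change a multiplicative sketch.

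**Techniques.** Lemma 3.2 adapts the trace-duality and $K$-convexity argument of Dadush et al. (2018). Repeated halving follows Talagrand (1990). The lower bound combines the partial-coloring idea of Beck (1981) with an information bound in the spirit of Steinke and Zakynthinou (2020).

## 2 Preliminaries

Fix a set $\Theta$ and an integer $T\ge4$. We write $C,c$ for positive universal constants and $|\cdot|$ for the Euclidean norm. A *dataset* $X=(f_1,\dots,f_t)$ is a multiset of $t\le T$ non-zero functions $\Theta\to[0,\infty)$. Put $L_w=\sum_iw_if_i$ and $L_X=\sum_if_i$.

For a function $G\ge0$, let
$$\|h\|_G=\inf\{a\ge0:\ |h(\theta)|\le aG(\theta)\text{ for all }\theta\}.$$
Let $B_G^*$ be the dual unit ball of the space $\{h:\|h\|_G<\infty\}$. It contains the *evaluations* $h\mapsto h(\theta)/G(\theta)$ for $G(\theta)>0$.

**Definition 2.1 (Sketch and sparsifier).** An *$\varepsilon$-sketch* of $X$ is a function $F$ with $\|F-L_X\|_{L_X}\le\varepsilon$. An *$\varepsilon$-sparsifier* is a sketch given as a non-negative combination of members of $X$. Its *size* is the number of non-zero coefficients.

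**Definition 2.2 (Size profile).** Let $s_X(\delta)$ be the least integer such that every reweighting $(w_if_i)_{i:w_i>0}$ has a $\delta$-sparsifier of at most that size. For $\varepsilon\in(0,1/2]$, set
$$\Phi_X(\varepsilon)=\sup_{\varepsilon\le\delta\le1/2}\delta\,s_X(\delta)/\varepsilon.$$
For a family $\mathcal F$ closed under positive scaling, $s_{\mathcal F}$ and $\Phi_{\mathcal F}$ are the suprema over datasets from $\mathcal F$.

The profile is monotone in $X$, and $\Phi_X(\varepsilon)\ge\max\{s_X(\varepsilon),1/(2\varepsilon)\}$ for non-empty $X$.

**Definition 2.3 (Total sensitivity).** For an algorithm $\mathcal A$ whose output law depends only on the input multiset, let
$$\mathrm{Sens}(\mathcal A,X)=\sum_{x=1}^t\mathrm{TV}\big(\mathcal A(X),\mathcal A(X\setminus x)\big),$$
where $X\setminus x$ omits the occurrence $f_x$. The average sensitivity is $\mathrm{Sens}(\mathcal A,X)/t$.

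**Tools from convex geometry.** Let $\zeta$ be a standard Gaussian vector. For a linear map $U$ from $\mathbb R^d$ to a normed space, let $\ell(U)=(\mathbb E\|U\zeta\|^2)^{1/2}$. The first two facts below are in Pisier (1989, Chapters 2, 3, and 5).

- **(F1) $K$-convexity.** Let $E$ be a $d$-dimensional normed space and $W:E\to\mathbb R^d$ linear. If $\operatorname{tr}(WV)\le\sigma\ell(V)$ for all $V:\mathbb R^d\to E$, then $\ell(W^*)\le C\sigma\log(d+1)$.
- **(F2) Sudakov's inequality and its dual.** If $\mathbb E\sup_{z\in K}\langle z,\zeta\rangle\le\rho$, then $\exp(C\rho^2/a^2)$ Euclidean balls of radius $a$ cover $K$. For a seminorm $N$, the Euclidean unit ball is covered by $\exp(C(\mathbb EN(\zeta))^2/a^2)$ $N$-balls of radius $a$.
- **(F3) Log-concave laws.** Under a probability density proportional to $e^{-V}$, with $V:\mathbb R^d\to\mathbb R$ convex, integration by parts gives $\mathbb EV\le\min V+d$. For a log-concave vector $Y$, any norm, and $u\ge1$, we have $\Pr[\|Y\|>Cu\,\mathbb E\|Y\|]\le e^{-u}$ (Borell, 1974).

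## 3 Skeletons of sparsifiable sums

Fix $\varepsilon\in(0,1/2]$ and set
$$\alpha=\frac{\varepsilon}{C_0\log^{10}T},\qquad\alpha'=\frac{\alpha}{6\log_2T},\qquad\varepsilon_1=C_1\alpha\log^9T,\qquad\eta=T^{-5}.$$
We take $C_1$ large and then $C_0$ much larger. In particular, $\alpha\le\varepsilon_1\le1/4$.

### 3.1 Choosing a budget

Call a non-empty $Y\subseteq X$ *admissible* if $|Y|\le2\Phi_Y(\alpha')$. Singletons are admissible. Let $m(X)$ be the maximum of $\lceil\Phi_Y(\alpha')\rceil$ over admissible $Y\subseteq X$.

**Lemma 3.1 (Stable budget).** *We have $\Phi_X(\alpha)\le m(X)\le\lceil\Phi_X(\alpha')\rceil$. Moreover, $m(X\setminus x)=m(X)$ for all but at most $2m(X)$ occurrences $x$.*

*Proof.* The upper bound is monotonicity. Deleting an occurrence outside a maximizing $Y$ preserves the maximum, and $|Y|\le2m(X)$.

For the lower bound, take any reweighting of $X$. While its support $Y$ is not admissible, $s_Y(\alpha')<|Y|/2$, so we can halve the support with error $\alpha'$. After at most $\log_2T$ steps the support is admissible, and the accumulated error is at most $\alpha/3$. For $\delta\in[\alpha,1/2]$, one more step with error $\delta/3$ leaves at most $3m(X)\alpha'/\delta\le m(X)\alpha/\delta$ terms. The total error is at most $\delta$. ∎

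Until Section 4.3, fix a non-empty $X$ and an integer $m$ with
$$\Phi_X(\alpha)\le m<T.\tag{1}$$
This condition passes to subsets of $X$ and implies $\alpha\ge1/(2T)$.

### 3.2 Gaussian noise and skeletons

The next lemma provides Gaussian noise that is small relative to a short sum but masks its individual terms. Appendix A gives the proof.

**Lemma 3.2 (Gaussian factorization).** *Let $g_1,\dots,g_k$ be positive multiples of distinct occurrences in $X$. Let $E$ be their span, normed by $\|\cdot\|_G$ with $G=\sum_ig_i$. Let $d=\dim E$ and $n=\max\{k,m\}$. Among isomorphisms $U:\mathbb R^d\to E$ with $\sum_i|U^{-1}g_i|=n$, the minimum of $\ell(U)$ is attained and is at most $\rho:=C\alpha\log^4T$.*

A *candidate* is a non-zero $r\in\mathbb R^t$ with at most $m$ non-zero entries, each a power of two in $[T^{-5},T^5]$. There are at most $e^\beta$ candidates, where $\beta=4m\log T$.

For a candidate $r$, write $G_r=\sum_ir_if_i$ and $E_r=\operatorname{span}\{f_i:r_i>0\}$. Let $U_r$ be a minimizer in Lemma 3.2 for the non-zero terms $r_if_i$, chosen as a function of these terms and $m$ alone. For $w\in[\eta,1]^t$, define
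$$a_r(w)=\|G_r\|_{L_w},\qquad b_r(w)=\sup_{y\in B^*_{G_r}}\frac{\sum_iw_i|y(f_i)|}{\sum_ir_i|y(f_i)|+\varepsilon_1},\qquad S_r(w)=\max\{a_r(w),b_r(w)\}.$$
If some $f_i$ has infinite $G_r$-norm, set $b_r(w)=\infty$. A *skeleton* is a candidate whose score $S_r(w)$ is bounded by a constant.

When $b_r(w)$ is finite,
$$\|L_w\|_{G_r}\le2b_r(w),\qquad\min_{h\in E_r}\|h-L_w\|_{G_r}\le\varepsilon_1b_r(w).\tag{2}$$
For the first inequality, take $y$ to be an evaluation. For the second, the Hahn–Banach theorem gives $y\in B^*_{G_r}$ that vanishes on $E_r$ and whose value at $L_w$ is the distance in question.

**Lemma 3.3 (Existence of skeletons).** *For every $w\in[\eta,1]^t$, some candidate has $S_r(w)\le4$.*

An ordinary sparsifier controls the evaluations, whereas this lemma concerns the whole dual ball. We prove it in Appendix B.

## 4 Average-stable sparsification

### 4.1 Sketching a weighted input

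Let $\lambda=m/\varepsilon_1$. For $w\in[\eta,1]^t$, the routine $\mathcal M_X(w)$ has three steps.

1. Draw a candidate $r$ with probability $\pi_w(r)\propto S_r(w)^{-\beta}$.
2. Draw $h\in E_r$ with density proportional to $\exp(-\lambda\|h-L_w\|_{G_r})$.
3. Return $F=h+U_r\zeta$.

Let $P_{X,w}$ denote the joint law of $(r,F)$, and also its density. Lemma 3.3 gives $\sum_rS_r^{-\beta}\ge4^{-\beta}$. Hölder's inequality and a union bound over the candidates then give, respectively,
$$\mathbb E_{\pi_w}S_r\le e\Big(\sum_rS_r^{-\beta}\Big)^{-1/\beta}\le4e,\qquad\pi_w(S_r>4e^2)\le e^{-\beta}.\tag{3}$$

**Lemma 4.1 (Accuracy).** *With probability at least $1-1/(2T)$, we have $\|F-L_w\|_{L_w}\le\varepsilon/16$.*

*Proof.* By (3), $S_r\le4e^2$ except with probability $1/(4T)$. Fix such an $r$. By (2), (F3), and Lemma 3.2,
$$\mathbb E\|F-L_w\|_{G_r}\le\varepsilon_1b_r+m/\lambda+\rho\le C\varepsilon_1.$$
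Given $r$, the vector $F-L_w$ is log-concave. Its norm is therefore at most $C\varepsilon_1\log T$ except with probability $1/(4T)$. Now use $\|\cdot\|_{L_w}\le a_r\|\cdot\|_{G_r}$ and the choice of $C_0$. ∎

The obvious bound on the sensitivity of Step 2 is of order $\lambda=m/\varepsilon_1$. Step 3 removes the factor $1/\varepsilon_1$. Write $D_i(w)=\|\partial P_{X,w}/\partial w_i\|_{L^1}$.

**Lemma 4.2 (Derivative bound).** *For almost every $w\in[\eta,1]^t$, we have $\sum_iw_iD_i(w)\le Cm\log T$.*

*Proof.* We use the elementary bound $\|\partial(p/\!\int p)\|_{L^1}\le2\|\partial p\|_{L^1}/\!\int p$ for an unnormalized density $p$.

Multiplying each $w_i$ by a factor in $[e^{-u},e^u]$ multiplies every finite score by a factor in the same interval. Hence $\sum_iw_i|\partial_i\log S_r|\le1$ almost everywhere, and Step 1 contributes at most $2\beta$.

Fix $r$ with finite score. On $\operatorname{span}X$, define
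$$Q(v)=\mathbb E\exp(-\lambda\|v-U_r\zeta\|_{G_r}).$$
The conditional density of $F$ at $z\in E_r$ is proportional to $Q(z-L_w)$. The function $\log Q$ is $\lambda$-Lipschitz, and the linear map $(w,z)\mapsto z-L_w$ is onto $\operatorname{span}X$. So for almost every $(w,z)$, the function $\log Q$ is differentiable at $z-L_w$. By the Hahn–Banach theorem, its derivative there is $\lambda y_z$ for some $y_z\in B^*_{G_r}$.

For $g\in E_r$, the derivative of the density of $U_r\zeta$ in direction $g$ has $L^1$-norm at most $|U_r^{-1}g|$. Convolution with the law of $h$ preserves this bound. Thus
$$\lambda\sum_ir_i\,\mathbb E|y_F(f_i)|\le\sum_{i:r_i>0}|U_r^{-1}(r_if_i)|=m.$$
The derivative of $\log Q(z-L_w)$ in $w_i$ is $-\lambda y_z(f_i)$. The definition of $b_r$ gives
$$\lambda\sum_iw_i\,\mathbb E|y_F(f_i)|\le b_r(m+\lambda\varepsilon_1)=2mb_r.$$
After normalization, Steps 2 and 3 contribute at most $4m\,\mathbb E_{\pi_w}b_r\le16em$, by (3). ∎

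### 4.2 From derivatives to deletions

Lemma 4.2 bounds a sum of derivatives at one point, while different deletions follow different paths. We randomize the weights so that all these paths are averaged against one measure.

Let $\xi_1,\dots,\xi_t$ be independent with density
$$\varrho(v)=\frac1{\nu v(1-v)}\quad\text{on }[\eta,1-\eta],\qquad\nu=2\log\frac{1-\eta}{\eta}=O(\log T).$$
Define
$$\mathcal S(X)=\mathcal M_X(\xi)+\mathcal M_X(\mathbf 1-\xi),$$
with the two calls independent given $\xi$, and let $\mathcal S(\emptyset)=0$. Since $L_\xi+L_{\mathbf 1-\xi}=L_X$, the splitting causes no error. By Lemma 4.1, $\mathcal S(X)$ is an $(\varepsilon/16)$-sketch with probability at least $1-1/T$.

The last stretch of a deletion, from weight about $\eta$ to zero, is covered by the next lemma, proved in Appendix C.

**Lemma 4.3 (Removing a negligible weight).** *Let $w\in[\eta,1]^t$, and let $w'$ omit coordinate $x$. If $w_x\le2\eta$ and $f_x\le6L_{w'}$, then*
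$$\mathrm{TV}(P_{X,w},P_{X\setminus x,w'})\le\pi_w(r_x\ne0)+C/T.$$

**Proposition 4.4 (Stable sketch).** *With $m$ held fixed, $\mathrm{Sens}(\mathcal S,X)\le Cm\log^2T$.*

*Proof.* Use the same weights $\xi_{-x}$ on $X$ and on $X\setminus x$. The vectors $\xi$ and $\mathbf 1-\xi$ have the same law, so
$$\mathrm{Sens}(\mathcal S,X)\le2\sum_x\mathbb E\,\Delta_x,\qquad\Delta_x=\mathrm{TV}(P_{X,\xi},P_{X\setminus x,\xi_{-x}}).$$
Call $x$ *dominant* if $f_x(\theta_x)>6L_{\xi_{-x}}(\theta_x)$ for some $\theta_x$. This event is independent of $\xi_x$.

Consider the dataset of terms $\xi_xf_x$ with $x$ dominant and $\xi_x\ge1/2$. Each term supplies more than $3/4$ of their sum at its own point $\theta_x$. Every coefficient in a $1/2$-sparsifier of this dataset is therefore below $2$. If such a sparsifier omitted $x$, its value at $\theta_x$ would be less than half of the sum, which is impossible. Hence there are at most $s_X(1/2)\le m$ such terms. Since $\Pr[\xi_x\ge1/2]=1/2$, the expected number of dominant occurrences is at most $2m$.

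Now fix $\xi_{-x}$ for which $x$ is not dominant. For any $u\in[\eta,2\eta]$, move the $x$-th weight from $\xi_x$ to $u$ and apply Lemma 4.3. The densities are locally Lipschitz in that weight, so
$$\Delta_x\le\int_\eta^{1-\eta}D_x(v,\xi_{-x})\,dv+\pi_{(u,\xi_{-x})}(r_x\ne0)+C/T.$$
In the integral, use $1\le\nu v\varrho(v)$. Average $u$ against $\varrho$ conditioned on $[\eta,2\eta]$, an interval of mass at least $1/(2\nu)$. This gives
$$\mathbb E\Delta_x\le\Pr[x\text{ is dominant}]+\nu\,\mathbb E[\xi_xD_x(\xi)]+2\nu\,\mathbb E\,\pi_\xi(r_x\ne0)+C/T.$$
Sum over $x$. By Lemma 4.2 and the size limit on candidates, the total is at most $2m+C\nu m\log T+2\nu m+C$. ∎

### 4.3 Upper bound

**Algorithm 1.** On the empty dataset, return the empty sum. Otherwise, proceed as follows.

1. Set $m=m(X)$. If $m\ge T$, set $\tilde L=L_X$ and go to Step 4.
2. Draw $F=\mathcal S(X)$.
3. Call $I\subseteq X$ *feasible* if $|I|\le m$ and some non-negative combination $\tilde L$ of its members satisfies $|\tilde L-F|\le(\varepsilon/4)F$. Choose a feasible $I$ uniformly at random, and take such a combination. If none exists, return the empty sum.
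4. Return a smallest $(\varepsilon/2)$-sparsifier of the terms of $\tilde L$.

Ties between supports are broken uniformly. On a given support, we take the valid coefficient vector of least Euclidean norm.

**Theorem 4.5 (Stable sparsification).** *On every dataset $X$, Algorithm 1 returns at most $s_X(\varepsilon/2)$ weighted members of $X$. They form an $\varepsilon$-sparsifier with probability at least $1-1/T$, and*
$$\mathrm{Sens}(\text{Algorithm 1},X)\le C\,\Phi_X\!\Big(\frac{\varepsilon}{C\log^{11}T}\Big)\log^2T.$$

*Proof.* The size bound follows from Step 4. If $m\ge T$, the output is always accurate and the total sensitivity is at most $T\le m$. Otherwise, (1) holds by Lemma 3.1.

Suppose that $F$ is an $(\varepsilon/16)$-sketch. The dataset has an $\alpha$-sparsifier of size at most $m$, and its support is feasible. Any $\tilde L$ chosen in Step 3 is an $(\varepsilon/3)$-sparsifier, so the output is an $\varepsilon$-sparsifier.

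The deletions that change $m$ contribute at most $2m$ to the total sensitivity. Over the remaining deletions, Step 2 contributes at most $Cm\log^2T$. Given $F$, deleting $x$ removes exactly the feasible sets containing $x$. The law of Step 3 then moves by at most $\Pr[x\in I\mid F]$, and these probabilities sum to at most $m$. Step 4 is post-processing. Finally, $m\le\lceil\Phi_X(\alpha')\rceil$. ∎

## 5 Small sparsifiers from stable sketches

**Theorem 5.1 (Converse).** *Let $\mathcal F$ be closed under positive scaling, and suppose $C\varepsilon\log T\le1/2$. Suppose that on every dataset from $\mathcal F$, an algorithm returns an $\varepsilon$-sketch with probability at least $2/3$ and has total sensitivity at most $\sigma$. Then*
$$\sigma\ge c\min\{T,\ \Phi_{\mathcal F}(C\varepsilon\log T)\}.$$

*Proof.* Comparing a singleton with the empty dataset shows that $\sigma>0$. Let $K$ be a large constant. We may assume $2K\sigma\le T$.

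We first show how to shorten a sum $G=g_1+\dots+g_n$ of $n\le T$ members of $\mathcal F$. Put $k=\lceil K\sigma/n\rceil$, so that $nk\le T$. For $b\in\{0,1\}^n$, let $X_b$ contain $k-1+b_i$ copies of $g_i/k$ for each $i$, and let $P_b$ be the output law on $X_b$. When $b_i=1$, deleting any of these $k$ copies produces $X_{b-e_i}$. Hence
$$\sum_{i:b_i=1}\mathrm{TV}(P_b,P_{b-e_i})\le\sigma/k.$$

Let $b$ be uniform and $F\sim P_b$. The bits are independent, and the Jensen–Shannon divergence is at most the total variation distance. The mutual information therefore satisfies
$$I(b;F)\le\sum_iI(b_i;F\mid b_{-i})\le2\sigma/k\le2n/K.\tag{4}$$

We claim that some function is an $\varepsilon$-sketch of both $X_b$ and $X_{b'}$, for some $b,b'$ at Hamming distance greater than $n/4$. Otherwise, each function is accurate only within a Hamming ball of radius $n/4$. Such a ball has measure at most $p=\min\{1/2,e^{-n/8}\}$. Applying data processing to the event that $F$ is accurate gives
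$$I(b;F)\ge\mathrm{kl}(2/3\,\|\,p)\ge\max\{\mathrm{kl}(2/3\,\|\,1/2),\ n/12-\log2\}\ge cn,$$
where $\mathrm{kl}$ is binary relative entropy. For large $K$, this contradicts (4).

Both $L_{X_b}$ and $L_{X_{b'}}$ are at most $G$, so $\|\sum_i(b_i-b_i')g_i\|_G\le2k\varepsilon$. After exchanging $b$ and $b'$ if needed, more than $n/8$ of the differences equal $-1$. Thus $\sum_i(1+b_i-b_i')g_i$ has fewer than $7n/8$ terms and relative error at most $2\varepsilon+2K\sigma\varepsilon/n$.

Given $\delta\in[C\varepsilon\log T,1/2]$, repeat this step while $n>64K\sigma\varepsilon/\delta$. The sizes decrease geometrically, so the errors sum to at most $O(\varepsilon\log T)+\delta/4\le\delta/2$. The result is a $\delta$-sparsifier. Hence $\delta s_{\mathcal F}(\delta)\le64K\sigma\varepsilon$ for all such $\delta$, which proves the theorem. ∎

Taking $\mathcal F$ to be the positive multiples of the members of $X$ gives an instance-wise statement. Up to the stated logarithmic factors, the total sensitivity of Algorithm 1 on $X$ is at most the worst-case total sensitivity of any algorithm designed for that family alone.

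## 6 Applications

**Specific families.** The table in Section 1.1 follows by inserting the bounds below into Theorems 4.5 and 5.1. Its lower bounds apply when $\varepsilon\le c/\log T$ and $T$ exceeds a sufficiently large polynomial in the other parameters.

- Non-negative submodular functions have $s(\delta)=O(n^2\log n/\delta^2)$ (Bao et al., 2026).
- Graph cuts have $s(\delta)=\Theta(\min\{n/\delta^2,n^2\})$ (Batson et al., 2012; Andoni et al., 2016). For $\varepsilon<n^{-1/2}$, the profile is determined by $\delta\asymp n^{-1/2}$.
- The functions $|\langle a,\theta\rangle|$ have $s(\delta)=O(d\log d/\delta^2)$ (Talagrand, 1990). For fixed $d\ge2$, they have $s(\delta)=\tilde\Theta(\delta^{-2(d-1)/(d+2)})$ (Bourgain et al., 1989; Li et al., 2023). They include $\ell_1$ regression with $d-1$ features.
- Euclidean $k$-means has $s(\delta)=\tilde O(k^{3/2}/\delta^2)$ in every dimension (Bansal et al., 2024).

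**The batch-to-online transformation.** Neither stability hypothesis of Sakaue and Yoshida (2026) needs a separate check once sparsifiers exist. As they do, we assume that minimizers exist and are selected by a fixed measurable rule.

**Corollary 6.1.** *Suppose that the positive multiples of a class of $[0,1]$-valued losses satisfy $s(\delta)\le a\delta^{-q}$, where $a\ge1$ and $q\ge1$ is a constant. Then there are algorithms $\mathcal A_\varepsilon$, $\varepsilon\in(0,1]$, with expected loss at most $(1+\varepsilon)\min_\theta L_X(\theta)+t/T$ and average sensitivity at most $\varphi(\varepsilon)/(2t)$, where $\varphi(\varepsilon)=a\varepsilon^{-q}\operatorname{polylog}T$. For $\varepsilon\le\varepsilon'$, they satisfy $\mathrm{TV}(\mathcal A_\varepsilon(X),\mathcal A_{\varepsilon'}(X))\le2(\varepsilon'-\varepsilon)/\varepsilon$.*

*Proof.* We have $\Phi(\varepsilon)\le a\varepsilon^{-q}$. Draw $u$ uniformly from $[0,1]$ and put $J=\lceil\log_2(1/\varepsilon)+u\rceil$. Run Algorithm 1 with accuracy $2^{-J}/3$ and minimize its output. The first two claims follow from Theorem 4.5. With a shared $u$, the values of $J$ for $\varepsilon$ and $\varepsilon'$ differ with probability at most $\log_2(\varepsilon'/\varepsilon)$. ∎

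Their Lemma J.1 and Corollary 4.7 turn these three properties into random-order regret $\tilde O(a+a^{1/(q+1)}\mathrm{OPT}_T^{q/(q+1)})$. We do not claim that this regret is optimal. For submodular minimization and $\ell_1$ regression, Sakaue (2026) obtains square-root bounds by another method.

**Remark 6.2 (An efficient special case).** For the submodular sampler of Sakaue and Yoshida, one factor $1/\varepsilon$ can be removed in polynomial time by perturbing before sampling. If a term has unclipped sampling rate $a$, draw $p$ uniformly from $[a,2a]$. Keep the term with probability $\min\{1,p\}$ and give it the reciprocal weight. The recorded value $p$ has sub-density $\min\{1,p\}/a$ on $[a,2a]$, which moves by $O(|a-a'|)$ in $L^1$ when $a$ becomes $a'$. Their bounds on the changes of the rates then give total sensitivity $O((n^3+n^2\log T)/\varepsilon^2)$.

## 7 Conclusion and limitations

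The stability of multiplicative summaries is determined, up to logarithmic factors, by sparsifier sizes at the target accuracy and at coarser ones. Any new upper or lower bound on sparsifier size therefore carries over to average sensitivity.

The results have three limitations. First, Algorithm 1 ranges over exponentially many candidates, and we give no efficient implementation for general families. Second, logarithmic factors enter the argument of $\Phi$. This is harmless for polynomial size bounds, but it leaves a gap when $s(\delta)$ changes abruptly. Third, the converse concerns sketches of the whole objective, and a single approximate minimizer may be more stable than any sketch.

## Appendix A Proof of Lemma 3.2

Let $B$ be the unit ball of $E$, and let $Z=\sum_i[0,1]g_i$. Note that $Z\subseteq B$.

**Covering the zonotope.** Fix $\delta\in[\alpha,1/2]$ and put $j=\lfloor m\alpha/\delta\rfloor$. By (1), $j\ge s_X(\delta)\ge1$. Every point of $Z$ is therefore within distance $\delta$ of a non-negative combination of at most $j$ of the $g_i$. Each term of this combination has norm at most $3/2$.

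Round the norm of each term down to a multiple of $\delta/j$. This adds error at most $\delta$ and leaves at most $T(1+3j/(2\delta))\le T^4$ choices per term. Thus $\exp(4m\alpha\log T/\delta)$ translates of $2\delta B$ cover $Z$.

Put $H=8n\alpha\log T$. For $1\le p\le d$, the choice $\delta=H/(2p)\ge\alpha$ shows that
$$Z\text{ is covered by at most }e^p\text{ translates of }(H/p)B.\tag{5}$$
If this $\delta$ exceeds $1/2$, one translate suffices.

**An extremal position.** Minimize $\sigma=\sum_i|U^{-1}g_i|$ subject to $\ell(U)=1$. The minimum is attained, since the $g_i$ span $E$ and so the objective diverges as $U$ becomes singular. By rescaling, it suffices to prove $\sigma\le CH\log^3T$.

Put $u_i=U^{-1}g_i$ and $M=\sum_iu_iu_i^\top/|u_i|$. Then $M$ is positive definite with trace $\sigma$. For any $V:\mathbb R^d\to E$ and small $\tau>0$, comparing $U$ with $U+\tau V$ gives
$$\sigma\le\big(1+\tau\ell(V)\big)\big(\sigma-\tau\operatorname{tr}(MU^{-1}V)+O(\tau^2)\big).$$
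So $W=MU^{-1}$ satisfies $\operatorname{tr}(WV)\le\sigma\ell(V)$. By (F1), the set $WB$ has Gaussian width at most $C\sigma\log T$. By (F2) and (5), at most $e^{2p}$ Euclidean balls of radius $CH\sigma p^{-3/2}\log T$ cover $WZ$. Every orthogonal projection $\Pi$ of rank $p$ therefore satisfies
$$\operatorname{vol}_p(\Pi WZ)^{1/p}\le CH\sigma p^{-2}\log T.\tag{6}$$

**A lower bound on the volume.** Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M$. They sum to $\sigma$, so some $p$ has $\mu_p\ge\sigma/(p(1+\log d))$. Let $\Pi$ project onto the top $p$ eigenvectors, and put $v_i=M^{-1/2}\Pi u_i$.

Then $|v_i|\le\mu_p^{-1/2}|u_i|$, and $\sum_iv_iv_i^\top/|u_i|$ is the identity on the range of $\Pi$. The Cauchy–Binet formula and Hadamard's inequality give
$$1=\sum_{|I|=p}\frac{\det(v_I)^2}{\prod_{i\in I}|u_i|}\le\mu_p^{-p/2}\sum_{|I|=p}|\det v_I|.$$
The last sum is the volume of the zonotope $\sum_i[0,1]v_i$. Since $\Pi Wg_i=M^{3/2}v_i$, we obtain
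$$\operatorname{vol}_p(\Pi WZ)^{1/p}\ge\mu_p^2\ge\frac{\sigma^2}{p^2(1+\log d)^2}.$$
Comparison with (6) yields $\sigma\le CH\log^3T$. ∎

## Appendix B Proof of Lemma 3.3

We first remove a constant fraction of the terms while controlling every functional.

**Lemma B.1 (One reduction step).** *In the setting of Lemma 3.2, suppose $k>m$, and let $\gamma\in(0,1]$. There is $c\in\{0,1,2\}^k$ with at most $3k/4$ non-zero entries such that every $y\in B_G^*$ satisfies*
$$\Big|\sum_i(c_i-1)|y(g_i)|\Big|\le\gamma\sum_i|y(g_i)|+C\gamma^{-2}\rho\log^{3/2}T.$$

*Proof.* Take $U$ from Lemma 3.2 and put $u_i=U^{-1}g_i$. Since $\sum_i|u_i|=k$, the set $I=\{i:|u_i|\le2\}$ has at least $k/2$ elements. Write $y_i=y(g_i)=\langle U^*y,u_i\rangle$. The set $U^*B_G^*$ has Gaussian width and radius at most $\rho$. In particular, $|y_i|\le2\rho$ for $i\in I$.

Cover $U^*B_G^*$ by Euclidean balls of radius $a$. Cover each of these by balls of radius $\delta$ in the seminorm $\max_{i\in I}|\langle\cdot,u_i\rangle|$, whose Gaussian mean is $O(\sqrt{\log T})$. Choose $a^2=\rho\delta/\sqrt{\log T}$. By (F2), the vectors $(y_i)_{i\in I}$ have an $\ell_\infty$-net of radius $\delta$ and size at most $\exp(C\rho\sqrt{\log T}/\delta)$.

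Set $\kappa=\gamma/9$ and $J=\lceil\log_2T\rceil$. For $1\le j\le J$, let
$$\delta_j=2^{1-j}\rho,\qquad\psi_j(v)=\min\{(|v|-\delta_j)_+,\delta_j\}.$$
Then $|v|=\min\{|v|,\delta_J\}+\sum_j\psi_j(v)$ for $|v|\le2\rho$. Let $\mathcal N_j$ be a net as above of radius $\kappa\delta_j$, so that $\log|\mathcal N_j|\le C2^j\sqrt{\log T}/\kappa$.

Let $(\chi_i)_{i\in I}$ be independent uniform signs. For $z\in\mathcal N_j$ and $\tau>0$, the exponential moment with parameter $2\kappa/\delta_j$ gives
$$\Pr\Big[\Big|\sum_{i\in I}\chi_i\psi_j(z_i)\Big|>\kappa\sum_{i\in I}\psi_j(z_i)+\tau\Big]\le2e^{-2\kappa\tau/\delta_j}.$$
Take $\tau=C'\rho\sqrt{\log T}/\kappa^2$ with $C'$ large. These probabilities then sum to less than one over all $j$ and $z$. Fix signs for which none of the events occurs. Negating them if necessary, we may assume that at least half equal $-1$.

Given $y$, let $z^j\in\mathcal N_j$ approximate it. Then
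$$|\psi_j(y_i)-\psi_j(z_i^j)|\le\kappa\delta_j\,\mathbf 1\{\delta_j\le2|y_i|\}.$$
Summed over $j$, these errors are at most $4\kappa|y_i|$. Consequently,
$$\Big|\sum_{i\in I}\chi_i|y_i|\Big|\le T\delta_J+\big(\kappa+4\kappa(1+\kappa)\big)\sum_i|y_i|+J\tau.$$
Since $T\delta_J\le2\rho$, the choice $c_i=1+\chi_i$ on $I$ and $c_i=1$ elsewhere proves the lemma. ∎

*Proof of Lemma 3.3.* Let $R=\lceil\log_{4/3}T\rceil$ and $\gamma=1/(10R)$. Starting from the terms $w_if_i$, apply Lemma B.1 until at most $m$ remain. This takes at most $R$ steps. The additive error of each step is $e_0=O(\alpha\log^{7.5}T)$. Our constants ensure $4Re_0\le\varepsilon_1$, and hence $e_0\le\gamma$.

Applying Lemma B.1 to evaluations shows that each step changes the sum pointwise by a factor in $[1-2\gamma,1+2\gamma]$. Any two of the sums that occur are therefore within a factor $2$ of each other, and so are their dual norms.

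Let $\bar r$ be the final weights. For $y\in B^*_{L_{\bar r}}$, chaining the inequalities of Lemma B.1 gives
$$\sum_iw_i|y(f_i)|\le(1-\gamma)^{-R}\Big(\sum_i\bar r_i|y(f_i)|+2Re_0\Big)\le2\Big(\sum_i\bar r_i|y(f_i)|+\varepsilon_1\Big).$$
Round each non-zero $\bar r_i$ up to a power of two. The resulting weights lie in $[\eta,2^{R+1}]\subseteq[T^{-5},T^5]$, so they form a candidate $r$. Rounding up shrinks the dual ball and increases the right-hand side, so $b_r(w)\le2$. Also $G_r\le2L_{\bar r}\le4L_w$, so $a_r(w)\le4$. ∎

## Appendix C Proof of Lemma 4.3

The candidates for $X\setminus x$ are those for $X$ with $r_x=0$, and they have the same maps $U_r$. Fix one of them. Since $f_x\le6L_{w'}$, its score is finite for $w$ exactly when it is finite for $w'$.

Suppose that the score is finite. By the hypotheses and (2),
$$L_{w'}\le L_w\le(1+12\eta)L_{w'},\qquad\|w_xf_x\|_{G_r}\le24\eta\,b_r(w').\tag{7}$$
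The first bound shows that $a_r(w)$ and $a_r(w')$ differ by a factor of at most $1+12\eta$. The second gives
$$b_r(w')\le b_r(w)\le(1+24\eta/\varepsilon_1)\,b_r(w').$$
Hence $\pi_w$ conditioned on $r_x=0$ is within $C\beta\eta/\varepsilon_1$ of $\pi_{w'}$ in total variation.

For a common $r$, (7) shows that the exponent in Step 2 of $\mathcal M$ changes by at most $24\lambda\eta\,b_r(w')$ at every point. The conditional laws of $F$ therefore differ by at most $C\lambda\eta\,b_r(w')$. Averaging over $r\sim\pi_{w'}$ and using (3), we obtain
$$\mathrm{TV}(P_{X,w},P_{X\setminus x,w'})\le\pi_w(r_x\ne0)+C\eta(\beta/\varepsilon_1+\lambda).$$
Since $m<T$, $\varepsilon_1\ge1/(2T)$, and $\eta=T^{-5}$, the last term is at most $C/T$. ∎
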